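\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\begin{document}
\title[Ballots and Balancedness]{Ballots for Balanced Social Choice Correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A social choice correspondence is \textbf{balanced} if opposite transpositions of the same two adjacent alternatives by two individuals never affect the choice set. We ask how many different ballots an individual needs when the correspondence is balanced and satisfies Pareto. With $m\geq 3$ alternatives and any fixed number $n\geq 2$ of individuals, the answer is at least the Bell number $B_m$. For $n=2$ this bound is attained for one of the two individuals. Under neutrality, $m!$ ballots are needed. If ballots are partial orders and $n\geq 4$, the least possible number lies between $(m-1)!$ and $e(m-1)!$, whereas for $n=3$ one individual can do with exponentially fewer.
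\end{abstract}

\maketitle

\section{Introduction}

We study how much of an individual's preference a balanced social choice correspondence can ignore. Kelly and Qi (2018), who introduced balancedness, showed that with three or more alternatives a balanced correspondence satisfying Pareto cannot depend only on the individuals' tops. They also showed that a balanced correspondence using only the sets of top two alternatives is nearly constant. These results concern particular forms of ballot. Here a ballot may record any information at all about an ordering, and different individuals may use different forms.\medskip

There is a set $X$ of $m\geq 2$ \textbf{alternatives} and a set $N=\{1,\ldots,n\}$ of $n\geq 2$ \textbf{individuals}. An \textbf{ordering} is a strict linear order, written as a word with the top alternative first, and $L(X)$ is the set of orderings of $X$. We write $\overline{r}$ for the reverse of $r$ and $r|A$ for its restriction to $A$. An \textbf{interval} of $r$ is a set of alternatives in consecutive ranks. A \textbf{social choice correspondence} $G$ assigns a non-empty set $G(u)\subseteq X$ to each \textbf{profile} $u\in L(X)^N$.\medskip

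Alternative $y$ \textbf{dominates} $x$ at $u$ if everyone ranks $y$ above $x$. We say $G$ satisfies \textbf{Pareto} if it never chooses a dominated alternative. It is \textbf{neutral} if it commutes with every relabeling of the alternatives. Suppose one individual has $x$ immediately above $y$ and another has $y$ immediately above $x$. Interchanging $x$ and $y$ for both of them is a \textbf{transposition pair}. We say $G$ is \textbf{balanced} if no transposition pair changes the choice set.\medskip

Orderings $r$ and $r'$ are \textbf{indistinguishable} for $i$, written $r\sim_i r'$, if replacing $r$ by $r'$ as $i$'s ordering never changes the choice set, whatever the orderings of the others. A \textbf{ballot} for $i$ is a non-empty set of mutually indistinguishable orderings. Let $K_i(G)$ be the least number of ballots that cover $L(X)$. This is the number of classes of $\sim_i$. It is also the least number of messages that $i$ needs if everyone reports once and simultaneously.\medskip

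A \textbf{partial-order ballot} is a ballot consisting of all the orderings that extend some partial order. It is a \textbf{weak-order ballot} if that partial order is a ranking with ties. Naming a top, approving a set and submitting a truncated list are all of this last kind. Let $P_i(G)$ and $W_i(G)$ be the least numbers of partial-order and of weak-order ballots that cover $L(X)$. Then
\begin{equation*}
K_i(G)\leq P_i(G)\leq W_i(G)\leq m!.
\end{equation*}

Neither balancedness nor Pareto alone forces these numbers to be large. Plurality satisfies Pareto with $m$ ballots. Example 1 of Kelly and Qi is balanced, respects unanimous tops, and also needs only $m$ ballots. A familiar correspondence shows that some saving is possible even under both conditions.\medskip

\textbf{Example 1.} Fix a status quo $a$. Let $G(u)$ consist of the undominated alternatives that either equal $a$ or dominate $a$. This set is non-empty. A transposition pair does not change the dominance relation, so $G$ is balanced, and it satisfies Pareto. The order of the alternatives that an individual ranks below $a$ is irrelevant. There are $(m-1)!/k!$ weak orders that tie $k$ alternatives below $a$ and rank the others strictly above $a$. Hence, for every $n$ and every $i$,
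\begin{equation*}
W_i(G)\leq \sum_{k=0}^{m-1}\frac{(m-1)!}{k!}<e\,(m-1)!.
\end{equation*}

Our lower bounds use balancedness mainly in the following form.\medskip

\textbf{Lemma 0.} Let $G$ be balanced. Suppose $A$ is an interval for two individuals, who order it as $\alpha$ and $\overline{\alpha}$. For any ordering $\beta$ of $A$, replacing $\alpha$ and $\overline{\alpha}$ by $\beta$ and $\overline{\beta}$ does not change the choice set.\medskip

\textbf{Proof:} Pass from $\alpha$ to $\beta$ by adjacent transpositions. Each of them, together with its mirror image for the second individual, is a transposition pair. \ \ $\square$\medskip

Sections 2 and 3 treat arbitrary ballots for a balanced $G$ satisfying Pareto. We show that $K_i(G)=m!$ if $G$ is neutral, and that always $K_i(G)\geq B_m$, the number of partitions of an $m$-element set. The remaining sections ask how good these bounds are, and the answer depends on $n$. For $n=2$, the bound $B_m$ is attained for one individual by weak-order ballots. For $n>3$, we have $P_i(G)\geq (m-1)!$, so Example 1 is optimal for partial-order ballots up to a factor $e$. For $n=3$ and large $m$, that last bound fails by an exponential factor.

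\section{Hidden comparisons}

Call a pair $\{x,y\}$ \textbf{hidden} for $i$ if two orderings that are indistinguishable for $i$ disagree on it. Let $H_i$ be the graph on $X$ whose edges are the hidden pairs. In Example 1, every pair not containing $a$ is hidden, but $a$ is an isolated vertex. We show that $H_i$ can never be connected.\medskip

\textbf{Theorem 1.} If $G$ is balanced and satisfies Pareto, then for every $i$ the graph $H_i$ has an isolated vertex or has at least three components.\medskip

We may take $i=1$. For an ordering $w$, let
\begin{equation*}
F(w)=G(s,\overline{s},w,\ldots,w).
\end{equation*}
By Lemma 0, this does not depend on the ordering $s$. (If $n=2$, there are no copies of $w$ and $F$ is constant.) If $r\sim_1 r'$ and $r\neq r'$, the \textbf{moved set} of $(r,r')$ is the union of the pairs on which $r$ and $r'$ disagree.\medskip

\textbf{Lemma 1.} Let $G$ be balanced and satisfy Pareto.

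(a) If $\{x,y\}$ is hidden for 1 and $y$ is above $x$ in $w$, then $x\notin F(w)$.

(b) Let $D$ be the moved set of $(r,r')$. Suppose $D$ is an interval of $w$ and $w|D=r|D$. If $w'$ is obtained from $w$ by reordering $D$ as $r'|D$, then $F(w')=F(w)$.\medskip

\textbf{Proof:} (a) Choose $r\sim_1 r'$ with $x$ above $y$ in $r$ and $y$ above $x$ in $r'$. Then
\begin{equation*}
F(w)=G(r,\overline{r},w,\ldots,w)=G(r',\overline{r},w,\ldots,w),
\end{equation*}
and $y$ dominates $x$ at the last profile.

(b) An alternative outside $D$ has the same set of alternatives above it in $r$ and in $r'$. So $r$ and $r'$ have the same maximal intervals $I_1,\ldots,I_t$ contained in $D$, in the same ranks, and they differ only inside these intervals.

Start at $(r,\overline{r},w,\ldots,w)$ and fix $j\geq 3$. First change 1's ordering to $r'$. Each $I_\ell$ is an interval for individuals 2 and $j$, who order it oppositely. Applying Lemma 0 to $I_1,\ldots,I_t$ in turn, change 2's ordering to $\overline{r'}$ and $j$'s to $w'$. Now apply Lemma 0 to all of $X$ to return individuals 1 and 2 to $r$ and $\overline{r}$:
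\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$1$ & $2$ & $j$ \\ \hline
\rule{0pt}{2.5ex}$r$ & $\overline{r}$ & $w$ \\
$r'$ & $\overline{r}$ & $w$ \\
\rule{0pt}{2.5ex}$r'$ & $\overline{r'}$ & $w'$ \\
$r$ & $\overline{r}$ & $w'$ \\ \hline
\end{tabular}
\end{center}
No step changes the choice set. Repeat this for each $j\geq 3$. \ \ $\square$\medskip

\textbf{Lemma 2.} Let $G$ be balanced and satisfy Pareto. If $D_1,\ldots,D_k$ are pairwise disjoint moved sets, then some component of $H_1$ meets none of them.\medskip

\textbf{Proof:} Let $D_\ell$ be the moved set of $(r_\ell,r'_\ell)$, and suppose that the union $U$ of these sets meets every component. Let $w$ begin with the words $r_1|D_1,\ldots,r_k|D_k$. Let it continue with the other alternatives, in order of non-decreasing distance from $U$ in $H_1$. We show that no alternative $x$ lies in $F(w)$, which is impossible.\medskip

\textbf{Case 1.} $x\notin U$. Then $x$ has a neighbor that is closer to $U$, and so is above $x$ in $w$. By Lemma 1(a), $x\notin F(w)$.\medskip

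\textbf{Case 2.} $x\in D_\ell$. Then $r_\ell$ and $r'_\ell$ disagree on some pair $\{x,y\}\subseteq D_\ell$. Obtain $w'$ from $w$ by reordering $D_\ell$ as $r'_\ell|D_\ell$. One of $w$ and $w'$ has $y$ above $x$, and $F(w)=F(w')$ by Lemma 1(b). By Lemma 1(a), $x\notin F(w)$. \ \ $\square$\medskip

\textbf{Proof of Theorem 1:} Suppose $H_1$ has at most two components and each contains an edge. Then each component meets some moved set. By Lemma 2, no moved set meets all the components. So there are exactly two components, and each contains a moved set. These two moved sets are disjoint, which contradicts Lemma 2. \ \ $\square$\medskip

\textbf{Corollary.} Let $G$ be balanced and satisfy Pareto, and let $i$ be any individual.

(a) For each $k$ with $1\leq k<m$, there is a profile at which interchanging the alternatives in $i$'s ranks $k$ and $k+1$ changes the choice set.

(b) If $G$ is neutral, then $K_i(G)=m!$.\medskip

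\textbf{Proof:} If (a) failed, every pair would be hidden for $i$, contrary to Theorem 1. If $G$ is neutral and one pair is hidden, then every pair is. So no pair is hidden, and distinct orderings are never indistinguishable. \ \ $\square$\medskip

Part (a) contains Kelly and Qi's corollary on tops-only and Pareto. It shows that $G$ cannot systematically ignore even the order of one individual's last two alternatives.

\section{Balancedness and Bell numbers}

Without neutrality some orderings may be indistinguishable, but Theorem 1 limits how many. The \textbf{Bell number} $B_m$ is the number of partitions of an $m$-element set, so $B_0,B_1,B_2,\ldots$ are $1,1,2,5,15,52,\ldots$. Fix $f\in X$. Classifying the partitions of $X$ by the block containing $f$ gives
\begin{equation}\label{bell}
B_m=\sum_{T\subseteq X\setminus\{f\}}B_{m-1-|T|}.
\end{equation}
We also need a crude bound on the growth of these numbers.\medskip

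\textbf{Lemma 3.} For $j\geq 1$, we have $B_{j+1}\leq \frac{2j+4}{3}B_j$.\medskip

\textbf{Proof:} For $j\leq 3$, use the values above. Let $j\geq 4$, and let $b_j$ be the mean number of blocks in a partition of a $j$-element set. A new element either joins a block or starts one, so $B_{j+1}=(1+b_j)B_j$.

Among the partitions of a set of $j-1\geq 3$ elements, only one has a single block and at least one has three. So $b_{j-1}\geq 2$ and $B_j\geq 3B_{j-1}$. The mean number of singleton blocks in a partition of a $j$-element set is therefore $jB_{j-1}/B_j\leq j/3$. A partition with $h$ singletons has at most $(j+h)/2$ blocks. Hence $b_j\leq 2j/3$. \ \ $\square$\medskip

\textbf{Theorem 2.} For $m\geq 2$ and $n\geq 2$: if $G$ is balanced and satisfies Pareto, then $K_i(G)\geq B_m$ for every $i$.\medskip

\textbf{Proof:} Fix $n$ and $i$. We use induction on $m$, assuming the theorem for all smaller sets of at least two alternatives. (For $m=2$ this assumes nothing.)

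Let $\sigma$ be an ordering of a non-empty subset of $X$, and let $V$ be the set of the remaining alternatives. We claim that the orderings ending in $\sigma$ meet at least $B_{|V|}$ classes of $\sim_i$. This is clear if $|V|\leq 1$. Otherwise define, for orderings $\rho_1,\ldots,\rho_n$ of $V$,
\begin{equation*}
G_\sigma(\rho_1,\ldots,\rho_n)=G(\rho_1\sigma,\ldots,\rho_n\sigma).
\end{equation*}
By Pareto, its values are subsets of $V$. It is balanced and satisfies Pareto. If $\rho\sigma\sim_i\rho'\sigma$, then $\rho$ and $\rho'$ are indistinguishable for $i$ under $G_\sigma$. The claim now follows from the induction hypothesis.

Let $C$ be a smallest component of $H_i$, let $Y=X\setminus C$, and fix $f\in C$. By Theorem 1, either $|C|=1$ or $2\leq |C|\leq m/3$. Indistinguishable orderings agree on every comparison between a member of $C$ and a member of $Y$.

Consider triples $(P,Q,R)$, where $P$ and $R$ are disjoint subsets of $Y$ and $Q\subseteq C\setminus\{f\}$. Call such a triple \textbf{admissible} if either $Q=R=\emptyset$, or $P$ and $Q$ are both non-empty. To each admissible triple attach the word $\sigma=fPQR$, with each set written in some fixed order. In any ordering that ends in $\sigma$:\medskip

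\qquad 1. $P\cup R$ is the set of members of $Y$ below $f$;

\qquad 2. $Q$ is the set of members of $C$ below some member of $P\cup R$;

\qquad 3. $R$ is the set of members of $Y$ below some member of $Q$.\medskip

\noindent So the triple can be recovered from the comparisons between $C$ and $Y$. Orderings that arise from different triples therefore lie in different classes, and
\begin{equation}\label{triples}
K_i(G)\geq \sum_{(P,Q,R)\text{ admissible}}B_{m-1-|P|-|Q|-|R|}.
\end{equation}
Setting $T=P\cup Q$, the triples with $R=\emptyset$ supply all the terms of \eqref{bell} except those in which $T$ is a non-empty subset of $C\setminus\{f\}$.\medskip

\textbf{Case 1.} $|C|=1$. Then no term is missing.\medskip

\textbf{Case 2.} $2\leq |C|\leq m/3$. Consider a missing set $T$ and its term $B_k$, where $k=m-1-|T|$. Put $\nu=|Y|$. Then $4\leq\nu\leq k\leq m-2$, and so $\nu\geq 2m/3\geq (2k+4)/3$. The triples $(P,T,R)$ with $|P|=|R|=1$ are admissible and have not yet been used. By Lemma 3, their contribution to \eqref{triples} is
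\begin{equation*}
\nu(\nu-1)B_{k-2}\geq \frac{2k+2}{3}\cdot\frac{2k}{3}\,B_{k-2}\geq B_k.
\end{equation*}
Different missing sets use different triples, so every missing term is made up. \ \ $\square$\medskip

It is known that $\ln B_m=m\ln m-m\ln\ln m+O(m)$ (de Bruijn, 1958). Thus encoding the ballots of any one individual takes $(1-o(1))\log_2 m!$ bits, asymptotically as many as encoding complete orderings.

\section{Ballots: $n=2$}

We now show that Theorem 2 cannot be improved as a statement about all $n$. Let $X=\{1,\ldots,m\}$. For an ordering $\alpha$ of a subset of $X$ and an alternative $z$ in it, let $\mu_\alpha(z)$ be the numerically least alternative at or above $z$. Call $z$ a \textbf{record} if $\mu_\alpha(z)=z$.\medskip

\textbf{Example 2.} The ordering $r=4\,6\,2\,5\,3\,1\,7$ has records 4, 2 and 1. Cutting just before each record gives the partition $\{4,6\}$, $\{2,3,5\}$, $\{1,7\}$. The function $\mu_r$ sends each alternative to the least member of its block. The only other ordering with the same function is $4\,6\,2\,3\,5\,1\,7$.\medskip

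In general, $\mu_r$ and this partition determine each other. The orderings with a given partition are obtained by listing the blocks in decreasing order of their least members. Each block starts with its least member and is otherwise in any order. These are exactly the extensions of a weak order. So the functions $\mu_r$ divide $L(X)$ into $B_m$ sets of weak-order form.\medskip

\textbf{Lemma 4.} Let $\alpha$ and $\beta$ order the same set, with $\mu_\alpha=\mu_\beta$.

(a) They have the same records, and each record has the same set of alternatives above it in both.

(b) The two functions remain equal if a new alternative is appended to the bottom of both orderings.

(c) If $x$ is immediately above $y$ in both, the two functions remain equal when $x$ and $y$ are interchanged in both.\medskip

\textbf{Proof:} Write $\mu$ for the common function. For (a), the set above a record $a$ is $\{z:\mu(z)>a\}$. For (b), the old values are unchanged, and the new alternative is sent to the least member of the enlarged set.

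For (c), let $c$ be the least alternative above $x$, with $c=\infty$ if there is none. If $x$ is not a record, then $c=\mu(x)$. If $x$ is a record, then $c$ is the least value of $\mu$ exceeding $x$, or $\infty$ if there is no such value. So $c$ is the same for $\alpha$ and $\beta$. After the interchange, $y$ is sent to $\min\{c,y\}$ and $x$ to $\min\{c,x,y\}$, and the other values are unchanged. \ \ $\square$\medskip

\textbf{Theorem 3.} For $n=2$ and every $m\geq 2$, there is a single-valued balanced correspondence $G$ satisfying Pareto with $K_1(G)=P_1(G)=W_1(G)=B_m$.\medskip

\textbf{Proof:} Call a non-empty set $A$ \textbf{opposed} at the profile $(r,s)$ if $A$ fills the top $|A|$ ranks of $r$, is an interval of $s$, and satisfies
\begin{equation*}
\mu_{r|A}=\mu_{\overline{s|A}}.
\end{equation*}
The set consisting of the top of $r$ is always opposed. Let $G(r,s)=\{a\}$, where $a$ is the least alternative that belongs to an opposed set.

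Let $A$ be an opposed set containing $a$. As its least member, $a$ is a record of $r$. Let $A_0$ consist of $a$ and the alternatives above $a$ in $r$. By Lemma 4(a), $A_0$ is also the initial segment of $\overline{s|A}$ ending at $a$. So everything above $a$ in $r$ is below $a$ in $s$, and $G$ satisfies Pareto.

It also follows that $A_0$ is opposed at $(r,s)$. Suppose $\mu_{r'}=\mu_r$. By Lemma 4(a), $A_0$ fills the top ranks of $r'$, and so $\mu_{r'|A_0}=\mu_{r|A_0}$. Hence $A_0$ is opposed at $(r',s)$, and the alternative chosen there is at most $a$. By symmetry, $G(r',s)=G(r,s)$. Thus $W_1(G)\leq B_m$.

For balancedness, let $x$ be immediately above $y$ in $r$ and immediately below $y$ in $s$. Let the transposition pair lead to $(r^*,s^*)$. We show that each set $A$ opposed at $(r,s)$ is contained in a set opposed at $(r^*,s^*)$.\medskip

\textbf{Case 1.} $A$ contains neither $x$ nor $y$. Then $A$ is unaffected and remains opposed.\medskip

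\textbf{Case 2.} $A$ contains both. Then $x$ is immediately above $y$ in both $r|A$ and $\overline{s|A}$. By Lemma 4(c), $A$ remains opposed.\medskip

\textbf{Case 3.} $A$ contains exactly one of them. Since $A$ fills the top ranks of $r$, that one is $x$, and $y$ comes just after $A$ in $r$. Since $A$ is an interval of $s$, alternative $y$ comes just before $A$ in $s$. By Lemma 4(b), $A\cup\{y\}$ is opposed at $(r,s)$, and Case 2 applies to it.\medskip

The same argument applies from $(r^*,s^*)$ back to $(r,s)$. So the union of the opposed sets is unchanged, and $G$ is balanced. Theorem 2 now gives $K_1(G)\geq B_m$, and the equalities follow. \ \ $\square$\medskip

This construction economizes for individual 1 only. We do not claim that both individuals can be held to $B_m$ ballots at once.

\section{Ballots: $n>3$}

With four individuals, partial-order ballots can do little better than in Example 1. The reason is that the third and fourth individuals enable the first two to move whole groups of alternatives past each other.

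Say that $(x,y)$ is \textbf{idle} in $r$ for individual $i$ if $x$ is immediately above $y$ in $r$, and interchanging them gives an ordering indistinguishable from $r$ for $i$.\medskip

\textbf{Theorem 4.} For $m\geq 3$ and $n\geq 4$: if $G$ is balanced and satisfies Pareto, then for every $i$ at least $(m-1)!$ orderings have no idle pair. Moreover,
\begin{equation*}
P_i(G)\geq (m-1)!\qquad\text{and}\qquad W_i(G)\geq (m-1)!\sum_{k=1}^{m}\frac{1}{k!}.
\end{equation*}

Throughout this section we assume these hypotheses and take $i=1$.

Suppose $X$ is divided into non-empty \textbf{segments} $M_1,\ldots,M_t$. Suppose each $M_j$ is divided into a non-empty upper block $A_j$ and a possibly empty lower block $Z_j$. Put $A=\bigcup_j A_j$ and $Z=\bigcup_j Z_j$. Fix the orderings of individuals $5,\ldots,n$, if there are any. Let $\mathbf{D}$ be the set of profiles, with those fixed orderings, in which:\medskip

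1. Individuals 1 and 2 have every segment as an interval, with its upper block above its lower block. They list the segments in opposite orders, and they order each block oppositely.

2. Individuals 3 and 4 have $A$ above $Z$. They order $A$ oppositely, and they order $Z$ oppositely.\medskip

\textbf{Lemma 5.} $G$ is constant on $\mathbf{D}$.\medskip

\textbf{Proof:} By Lemma 0, individuals 1 and 2 can together reorder any block, and individuals 3 and 4 can together reorder $A$ and $Z$, without changing the choice set. It remains to interchange two neighboring segments for 1 and 2. Let their blocks be $P,Q$ and $R,S$, upper blocks first, so that 1 has $PQRS$ and 2 has $RSPQ$. Reorder $A$ and $Z$ so that, for 3, the set $A$ ends with $PR$ and the set $Z$ begins with $QS$. Then for 4, the set $A$ begins with $RP$ and the set $Z$ ends with $SQ$.

An \textbf{exchange} interchanges two neighboring blocks for two individuals who have these blocks in opposite orders. Make the following exchanges. The table shows only the four blocks, from the top down.
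\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Exchanges & $1$ & $2$ & $3$ & $4$ \\ \hline
(start) & $PQRS$ & $RSPQ$ & $PRQS$ & $RP\cdots SQ$ \\
$Q,R$ via 1 and 3 & $PRQS$ & $RSPQ$ & $PQRS$ & $RP\cdots SQ$ \\
$P,R$ and $Q,S$ via 1 and 4 & $RPSQ$ & $RSPQ$ & $PQRS$ & $PR\cdots QS$ \\
$P,S$ via 1 and 2 & $RSPQ$ & $RPSQ$ & $PQRS$ & $PR\cdots QS$ \\
$P,R$ and $Q,S$ via 2 and 4 & $RSPQ$ & $PRQS$ & $PQRS$ & $RP\cdots SQ$ \\
$Q,R$ via 2 and 3 & $RSPQ$ & $PQRS$ & $PRQS$ & $RP\cdots SQ$ \\ \hline
\end{tabular}
\end{center}

An exchange involving an empty block changes nothing. Any other exchange is an instance of Lemma 0, provided the two participants order the inside of each of the two blocks oppositely. It leaves those insides unchanged.

This proviso can always be met. At every stage, 1 and 2 have each block as an interval and order it oppositely. So the proviso holds for the exchange via 1 and 2. Every other exchange is between one of 1, 2 and one of 3, 4. Just before it, apply Lemma 0 to individuals 1 and 2, so that the one who takes part orders each of the two blocks oppositely to his or her partner.

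The final profile is in $\mathbf{D}$, and in it the two segments have been interchanged. \ \ $\square$\medskip

Now arrange $X$ in a circle and let $x^+$ be the successor of $x$. The \textbf{rotation} $r_x$ is the ordering that starts at $x$ and goes once around the circle.\medskip

\textbf{Lemma 6.} Every non-empty $J\subseteq X$ has a member $x$ such that $(x,x^+)$ is idle in none of the rotations $r_z$ with $z\in J$.\medskip

\textbf{Proof:} Cut the circle just before each member of $J$ to obtain the segments. Let the upper block of a segment be its first two alternatives, or its only alternative if it has just one. Give individuals $5,\ldots,n$ the rotation starting at some fixed member of $J$. By Lemma 5, some alternative $a$ is chosen at every profile in $\mathbf{D}$.

At these profiles everyone has $A_j$ above $Z_j$ for each $j$. By Pareto, $a$ is in some upper block $A_j$. Let $x\in J$ be the first alternative of $M_j$, and let $y=x^+$. Then $a\in\{x,y\}$, and both $x$ and $y$ are in $A$.

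Suppose $(x,y)$ is idle in $r_z$ for some $z\in J$. Take a profile in $\mathbf{D}$ at which individual 1 has $r_z$, and $x$ and $y$ are adjacent for 3 and 4. Individual 1 can interchange $x$ and $y$, in either direction, without changing the choice set. The same is then true of any other individual $k$ who has $x$ and $y$ adjacent. To see this, let 1 put the pair in the order opposite to $k$'s, apply the transposition pair via 1 and $k$, and let 1 restore his or her earlier order.\medskip

\textbf{Case 1.} $A_j=\{x,y\}$. Then $y\notin J$, and $x$ and $y$ are adjacent for everyone. So we can make either one dominate the other without changing the choice set. This contradicts the fact that $a$ is chosen.\medskip

\textbf{Case 2.} $A_j=\{x\}$. Then $a=x$, and $y$ begins the next segment. Individual 1 has $x$'s segment above $y$'s, so 2 has $y$ above $x$. Individuals 1, 3 and 4 have $x$ and $y$ adjacent. Each remaining individual either has them adjacent or has $y$ on top. So we can make $y$ dominate $x$ without changing the choice set, again a contradiction. \ \ $\square$\medskip

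\textbf{Proof of Theorem 4:} Fix a circular arrangement. Put $J_m=X$. For $k=m,\ldots,1$, let $x_k$ be the member of $J_k$ given by Lemma 6, and put $J_{k-1}=J_k\setminus\{x_k\}$. If $\ell\geq k$, then $x_k\in J_\ell$, and so $(x_\ell,x_\ell^+)$ is not idle in $r_{x_k}$. Hence $r_{x_k}$ has at most $k-1$ idle pairs. In particular, $r_{x_1}$ has none. There are $(m-1)!$ circular arrangements, and each ordering is a rotation of exactly one. This proves the first assertion.

Suppose $r$ lies in a partial-order ballot. Any adjacent pair of $r$ that the partial order does not compare is idle, since interchanging it gives another extension. So if $r$ has no idle pair, the partial order is $r$ itself and the ballot is $\{r\}$. Hence $P_1(G)\geq (m-1)!$.

Finally, take a cover of $L(X)$ by weak-order ballots. Suppose $r_{x_k}$ lies in a ballot whose tied groups have sizes $c_1,\ldots,c_h$. Then $r_{x_k}$ has at least $\sum_j(c_j-1)$ idle pairs, so this sum is at most $k-1$. Since $c!\,d!\leq (c+d-1)!$ for positive integers $c$ and $d$, the ballot has $\prod_j c_j!\leq k!$ members. Let each ballot divide one unit of weight equally among its members. Then $r_{x_k}$ receives at least $1/k!$. Summing over $k$ and over the circular arrangements gives the bound on $W_1(G)$. \ \ $\square$\medskip

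Together with Example 1, this places the least possible number of weak-order ballots for $n\geq 4$ between $(e-1-o(1))(m-1)!$ and $e(m-1)!$.

\section{Ballots: $n=3$}

The proof of Lemma 5 used both individual 3 and individual 4. With one of them missing, the conclusion of Theorem 4 is false for large $m$.\medskip

\textbf{Theorem 5.} For $n=3$ and $m\geq 10$, there is a balanced correspondence $G$ satisfying Pareto with
\begin{equation*}
W_1(G)\leq e\,(m+1)\,2^{-\lfloor m/10\rfloor}\,m!.
\end{equation*}

\textbf{Proof:} Let $q=\lfloor m/10\rfloor$, and designate $2q$ alternatives as \textbf{pivots}. A \textbf{free move} interchanges, for individual 1 only, two adjacent non-pivots that have at least $q$ pivots above them. Put two profiles in the same \textbf{class} if they are linked by a sequence of transposition pairs and free moves. Both kinds of step are reversible, so the classes partition the profiles. Let $G(u)$ be the set of alternatives that are undominated at every profile in the class of $u$. This set is unchanged by transposition pairs and free moves, and it contains no alternative dominated at $u$. We must show that it is non-empty.

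Let $c(x,y)$ be the number of individuals ranking $x$ above $y$. Transposition pairs preserve all these numbers. So if an alternative takes part in no free move within a class, every number involving it is constant on that class. This applies in particular to each pivot.\medskip

\textbf{Case 1.} Some pivot is undominated at $u$. It is then undominated throughout the class, and so it lies in $G(u)$.\medskip

\textbf{Case 2.} Every pivot is dominated at $u$. For each pivot $f$, choose an alternative $x_f$ that dominates $f$ and is undominated at $u$. Then $x_f$ is not a pivot, and it dominates $f$ throughout the class. For pivots $f$ and $g$, write $f\to g$ if individual 1 has $g$ above $x_f$ at some profile in the class. We never have $f\to f$.

Suppose that both $f\to g$ and $g\to f$. Put $x=x_f$ and $y=x_g$. These are distinct, because $g$ is sometimes above $x$ and is never above $y$. The numbers $c(g,x)$ and $c(f,y)$ are positive and constant on the class. So at every profile in the class, two of the three individuals order these four alternatives as follows:
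\begin{center}
\begin{tabular}{|c|c|}
\hline
$y$ & $x$ \\
$g$ & $f$ \\
$x$ & $y$ \\
$f$ & $g$ \\ \hline
\end{tabular}
\end{center}
Neither of these two has $f$ and $g$ adjacent, and only one individual remains. So no transposition pair on $f$ and $g$ is ever available, and individual 1 orders $f$ and $g$ in the same way throughout the class. But $f\to g$ says that 1 sometimes has $g$ above $f$, and $g\to f$ says that 1 sometimes has $f$ above $g$. This is a contradiction.

There are therefore at most $\binom{2q}{2}$ arrows among the $2q$ pivots, and some pivot $f$ has at most $q-1$ outgoing arrows. Within the class, individual 1 never has $q$ pivots above $x_f$. So $x_f$ takes part in no free move, and $x_f\in G(u)$.\medskip

Thus $G$ is a balanced correspondence satisfying Pareto. It remains to count ballots. The pivots cut an ordering into $2q+1$ possibly empty gaps. By the free moves, the order inside each of the lowest $q+1$ gaps is irrelevant for individual 1. This gives weak-order ballots. Each is specified by ordering the pivots and distributing the $p=m-2q$ other alternatives among $q$ ordered lists and $q+1$ unordered sets. Their number is $(2q)!\,p!$ times the coefficient of $z^p$ in
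\begin{equation*}
(1-z)^{-q}e^{(q+1)z}.
\end{equation*}

Put $\theta=2q/m\leq 1/5$. The series has non-negative coefficients, so evaluating it at $z=1-\theta$ shows that the coefficient of $z^p$ is at most
\begin{equation*}
(1-\theta)^{-p}\,\theta^{-q}\,e^{(q+1)(1-\theta)}.
\end{equation*}
Also, $\binom{m}{2q}\theta^{2q}(1-\theta)^p$ is the largest of the $m+1$ probabilities of a binomial distribution with mean $2q$. Hence $(2q)!\,p!\leq (m+1)\theta^{2q}(1-\theta)^p\,m!$. Multiplying these bounds gives
\begin{equation*}
W_1(G)\leq e\,(m+1)\left(\theta e^{1-\theta}\right)^q m!.
\end{equation*}
The function $\theta e^{1-\theta}$ is increasing on $(0,1)$, and $e^{4/5}/5<1/2$. \ \ $\square$\bigskip

Two gaps remain. For $n=3$, Theorems 2 and 5 do not determine the order of the least number of ballots. For $n\geq 4$ and ballots that need not be partial orders, we know only that the least number lies between $B_m$ and $e(m-1)!$. In both cases the number of bits is determined up to a factor $1+o(1)$.\medskip

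The closest earlier results are the tops-only and top-2 theorems of Kelly and Qi (2018). Those theorems do not assume Pareto; it is their corollary with Pareto that is strengthened here. The method of alternating transposition pairs with changes that a ballot does not register is theirs. Measuring a rule by the size of the individuals' message spaces follows Sato (2009). He shows that among anonymous, neutral and monotonic rules, those with minimal informational requirements that also satisfy Pareto contain plurality. Kempe (2020) bounds the size of one-round messages in terms of metric distortion. Kelly (2018) uses balancedness to characterize the Pareto correspondence. Ding, Holliday, and Pacuit (2025) call the condition Preferential Compensation and, working with reversed pairs of orderings in a variable electorate, characterize the rules based on majority margins. Cutting an ordering at its records, as in Section 4, is the classical device behind Foata's fundamental transformation.

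Conitzer and Sandholm (2005) prove that particular balanced rules, including Borda and Copeland, need on the order of $nm\log m$ bits even when communication is interactive. Our bounds hold for every balanced correspondence satisfying Pareto and for each individual separately, but they concern a single round of ballots. That restriction is necessary. Take the alternatives in a fixed sequence, and replace the incumbent whenever the next alternative dominates it. This rule is balanced, satisfies Pareto, and asks each individual only $m-1$ successive yes-or-no questions.

\end{document}
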